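# Shannon Capacity of Signal Transduction for Independent Receptors That Are Not Identical

Claude

*Autonomous unpublished manuscript*

**Abstract.** Thomas and Eckford showed that, as the time step tends to zero, $n$ identical, independent two-state receptors have $n$ times the capacity of one, and that IID inputs achieve it. We determine, in the same limit, how much of each conclusion survives when the rate constants differ. If the ligand concentration can be switched to zero, the worst-case ratio of the summed single-receptor capacities to the joint capacity is $\ln\ln n+O(1)$, with or without feedback. Under the same condition, the ratio of capacity to IID capacity has supremum exactly $n$, although it is bounded by an absolute constant when the binding rate constants are equal. We also find the sharp asymptotic dependence of both ratios on the range of concentrations.

## I. Introduction

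A cell reads a chemical message through many receptors at once, all exposed to the same concentration of ligand. These receptors need not behave alike. In *Dictyostelium*, for example, cAMP leaves its receptors at different rates at the front and rear of the cell [1]. A transmitter must then serve several kinds of receptor with one signal.

The capacity of a single two-state receptor, the BIND channel, was found in [2] using the theory of unit output memory channels [3]. Thomas and Eckford [4] then treated $n$ independent, statistically identical receptors as the time step $\tau\to0$. They proved that capacities add and that an IID input is optimal.

Identical receptors were also studied at a fixed time step in [5]. An $n$-fold law for identical multistate receptors under IID inputs is stated in [6]. For a general Markov receptor, [7] computes the IID information rate and proves IID optimality when only one transition is sensitive to the input. Mixed receptor clusters appear in [8], where the channel is a steady-state response. We know of no earlier work that determines how far the two conclusions of [4] can fail for unequal receptors.

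Here we keep the model of [4], including independence and the limit $\tau\to0$, and allow arbitrary rate constants. Let $C_\Sigma$ be the sum of the single-receptor capacities, and let $\rho$ be the ratio of the highest to the lowest concentration. The arguments of [4] place the capacity $C$ between $C_\Sigma/n$ and $C_\Sigma$. Our main result is that, for $\min(n,\rho)\ge3$,
$$\sup \frac{C_\Sigma}{C}=\ln\ln\min(n,\rho)+O(1).$$
The lower bound comes from an explicit population and holds even with feedback.

IID inputs can do far worse. If the binding rate constants differ by at most a factor $\kappa$, and $M=\min(\rho,\kappa)\to\infty$, then uniformly in $n$
$$\sup\frac{C}{C_{\rm IID}}=(1+o(1))\,n\left(1-(\ln M)^{-1/n}\right).$$

## II. System model

### A. One receptor

The concentration takes the values $\mathsf L$ and $\mathsf H$. We choose units so that $\mathsf H=1$ and $0\le \mathsf L<1$, and put $\rho=1/\mathsf L\in(1,\infty]$. At concentration $x$, a receptor binds at rate $kx$ and unbinds at rate $\beta$, where $k,\beta>0$. Its dissociation constant is $K=\beta/k$. Information is measured in nats.

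Let $\phi(x)=-x\ln x$, with $\phi(0)=0$. For an input $X\in\{\mathsf L,1\}$ with mean $u$, put
$$\Psi(u)=\phi(u)-E\phi(X)=\phi(u)-\sigma(1-u),\qquad \sigma=\frac{\phi(\mathsf L)}{1-\mathsf L}.$$
The function $\Psi$ is strictly concave, vanishes at $\mathsf L$ and $1$, and satisfies $\phi-\phi(\mathsf L)\le\Psi\le\phi$. Its derivative is $\ln(u_0/u)$, where $u_0=e^{\sigma-1}\in(\mathsf L,1)$.

As $\tau\to0$, the capacity of the receptor per unit time is $\beta\theta$ [2], [4], where
$$\theta=\max_{\mathsf L\le u\le1}\frac{\Psi(u)}{K+u}.$$
This is strictly decreasing in $K$. A maximizer is interior and satisfies $\Psi'(u)=\theta$, so it equals $u_0e^{-\theta}$. Substitution gives
$$K\theta=u_0e^{-\theta}-\sigma. \tag{1}$$
Since $\mathsf L<u_0e^{-\theta}<e^{-\theta}$, we have
$$\theta\le\ln\rho,\qquad\text{and}\qquad K\le e^{-\theta}\ \text{ if }\theta\ge1. \tag{2}$$

### B. Many unequal receptors

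Receptor $i\in[n]=\{1,\dots,n\}$ has constants $k_i,\beta_i,K_i,\theta_i$ and capacity $C_i=\beta_i\theta_i$. Put $C_\Sigma=\sum_iC_i$.

The channel state $S_t\subseteq[n]$ is the set of unbound receptors, with $S_0=[n]$. As in [4], at most one reaction occurs in a step. Given the input $X_t$, receptor $i\in S_{t-1}$ binds with probability $\tau k_iX_t$, and receptor $i\notin S_{t-1}$ unbinds with probability $\tau\beta_i$. We assume $\tau\sum_i(k_i+\beta_i)<1$. The output is the number bound, $Y_t=n-|S_t|$. For identical receptors this is the $\mathrm{BIND}^n$ channel.

From every state and under every input, the state after $n$ steps is $[n]$ with positive probability. The channel is therefore indecomposable, and its capacity per step is $\lim_m m^{-1}\max I(X^m;Y^m)$ [9, Secs. 4.6, 5.9]. We compare three rates per unit time:

- $C$ is the lower limit, as $\tau\to0$, of this capacity divided by $\tau$.
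- $C_{\rm IID}$ is the corresponding limit of the best information rate of an IID input.
- $C_{\rm FB}$ is the corresponding upper limit of the capacity when the receiver sees the whole state $S_t$ and feeds it back.

Thus $C_{\rm IID}\le C\le C_{\rm FB}$. Multiplying all rate constants by a common factor multiplies all capacities by that factor, so we may choose the unit of time freely.

## III. Results

### A. Mutual information rates

For any finite-valued output $Z$,
$$I(X;Z)=\sum_z\big[\phi(E\,P(z|X))-E\,\phi(P(z|X))\big].$$
Let $EX=u$. Because $\phi(ax)=a\phi(x)+x\phi(a)$, an outcome of probability $\tau aX$ contributes $\tau a\Psi(u)$. An outcome whose probability does not depend on $X$ contributes zero. An outcome of probability $1-O(\tau)$ contributes between $0$ and $O(\tau^2)$.

*Independent inputs.* Let the $X_t$ be independent with means $u_t$, and let $Z_t$ indicate that $Y_t=Y_{t-1}+1$. Then $X_t$ is independent of $S_{t-1}$, and
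$$I(X^m;Y^m)\ge\sum_t I(X_t;Z_t)\ge\tau\sum_{t,i}k_i\Pr(i\in S_{t-1})\Psi(u_t). \tag{3}$$
The probability that $i$ is unbound is updated by the increasing map $v\mapsto v+\tau(\beta_i(1-v)-k_iu_tv)$.

Take a continuous function $u:[0,1]\to[\mathsf L,1]$, sample it at spacing $\tau$, and repeat the samples periodically. Replacing $v$ by zero at the start of each period only lowers (3). Convergence of Euler's method then gives
$$C\ge\sum_i\int_0^1k_iv_i\Psi(u)\,ds,\qquad v_i'=\beta_i(1-v_i)-k_iuv_i,\quad v_i(0)=0. \tag{4}$$

*Arbitrary inputs.* For any message $W$, with or without feedback, put $u_t=E[X_t|S_{t-1}]$. The chain rule gives
$$I(W;S^m)\le\sum_tI(X_t;S_t|S_{t-1})=\tau\sum_tE\sum_{i\in S_{t-1}}k_i\Psi(u_t)+O(m\tau^2). \tag{5}$$
For an IID input with mean $u$, we have $\Pr(i\in S_t)\to K_i/(K_i+u)$. Comparing (3) with (5) for $W=X^m$ yields
$$C_{\rm IID}=\max_{\mathsf L\le u\le1}\sum_i\frac{\beta_i\Psi(u)}{K_i+u}, \tag{6}$$
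in agreement with the formula of [7] for a fully observed receptor.

For any real function $\Phi$ of the state, define
$$R_\Phi(S,u)=\sum_{i\in S}k_i\big[\Psi(u)-u(\Phi(S)-\Phi(S\setminus i))\big]+\sum_{i\notin S}\beta_i\big[\Phi(S\cup i)-\Phi(S)\big]. \tag{7}$$
Adding the bounded telescoping sum $\sum_tE[\Phi(S_t)-\Phi(S_{t-1})]$ to (5) turns its main term into $\tau\sum_tER_\Phi(S_{t-1},u_t)$. By Fano's inequality,
$$C_{\rm FB}\le\max_{S,u}R_\Phi(S,u). \tag{8}$$
This is the usual dynamic programming bound (cf. [3]).

### B. Capacities add only when dissociation constants agree

For $\Phi_0(S)=\sum_{i\in S}\theta_i$, definition (7) becomes
$$R_{\Phi_0}(S,u)=C_\Sigma-\sum_{i\in S}k_i\big[\theta_i(K_i+u)-\Psi(u)\big]. \tag{9}$$
Each bracket is nonnegative and vanishes only at $u=u_0e^{-\theta_i}$. This locates the exact boundary of the additivity in [4].

**Proposition 1.** *If all $K_i$ are equal, then $C_{\rm IID}=C=C_{\rm FB}=C_\Sigma$. Otherwise $C_{\rm FB}<C_\Sigma$.*

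*Proof.* By (8) and (9), $C_{\rm FB}\le C_\Sigma$. If the $K_i$ agree, (6) equals $C_\Sigma$. If they do not, the brackets have no common zero, so $\max_uR_{\Phi_0}([n],u)<C_\Sigma$.

In that case choose $z$ with $(z-1)\min_i\beta_i\ge1+\sum_ik_i$. Subtracting $\varepsilon z^{|S|}$ from $\Phi_0$ lowers (7) by at least $\varepsilon$ at every $S\ne[n]$, and raises it by $O(\varepsilon)$ at $S=[n]$. Apply (8) with $\varepsilon$ small. ∎

### C. What IID inputs and swept inputs achieve

At the mean that is optimal for receptor $j$, every receptor with $K_i\le K_j$ contributes at least $\beta_i\theta_j$ to (6). Hence
$$C_{\rm IID}\ge\theta_j\sum_{i:\,\theta_i\ge\theta_j}\beta_i. \tag{10}$$
The right side is the revenue from posting a single price $\theta_j$ to buyers with valuations $\theta_i$ and weights $\beta_i$. The next estimate adapts the familiar logarithmic bound for fixed pricing [10].

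For $h\ge1$, define
$$G_n(h)=n(1-h^{-1/n})\le\ln h.$$
Order the receptors so that $\theta_1\le\dots\le\theta_n$. Put $h_0=1$ and $h_j=\min(h,\max(1,\theta_j))$. Then
$$\sum_i\beta_i\min(\theta_i,h)=\sum_i\beta_i\min(\theta_i,1)+\sum_j(h_j-h_{j-1})\sum_{i\ge j}\beta_i.$$
A nonzero term of the last sum has $h_j\le\theta_j$. By (10) and the arithmetic–geometric mean inequality, that sum is at most $C_{\rm IID}\sum_j(1-h_{j-1}/h_j)\le G_n(h)C_{\rm IID}$.

For the first sum on the right, (1) gives
$$\Psi(u_0)=u_0-\sigma=(1-e^{-\theta_i})u_0+K_i\theta_i\ge\tfrac12\min(\theta_i,1)(K_i+u_0).$$
Taking $u=u_0$ in (6), we conclude that
$$\sum_i\beta_i\min(\theta_i,h)\le(G_n(h)+2)\,C_{\rm IID}. \tag{11}$$

If some $K_i\le\mathsf L$, then $\mathsf L>0$, and we may let $u_*$ maximize $\Psi(u)/u$. Every such receptor has $\theta_i\le\Psi(u_*)/u_*\le2\Psi(u_*)/(K_i+u_*)$. Therefore
$$\sum_{i:\,K_i\le\mathsf L}C_i\le2\,C_{\rm IID}. \tag{12}$$

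The receptors not fully accounted for by (11) and (12) form the set
$$\mathcal E(h)=\{i:\ \theta_i>h,\ K_i>\mathsf L\}.$$
For these we use a *sweep*. The input rests at $\mathsf L$ while receptors unbind, and then its mean rises gradually. Receptors with large $k_i$ bind early in the rise, when high inputs are rare and a binding event is most informative.

Fix $d\ge1$, $D>0$, $b>0$ and $\delta\in(0,1)$ with $\mathsf L+\delta^d\le1$. In (4), take $u=\mathsf L$ on $[0,1-\delta]$ and $u(1-\delta+s)=\mathsf L+s^d$ for $0\le s\le\delta$. Let $\mathcal A$ be any set of receptors satisfying
$$\beta_i\le b,\qquad K_i\ge\mathsf L,\qquad s_i:=\big((d+1)D/k_i\big)^{1/(d+1)}\le\delta. \tag{13}$$

For $i\in\mathcal A$ we have $k_i\mathsf L\le b$. Thus $v_i'\ge\beta_i-2bv_i$ during the rest, and $v_i'\ge-(b+k_is^d)v_i$ during the rise. It follows that
$$v_i(1-\delta+s)\ge\beta_i\,\frac{1-e^{-2b(1-\delta)}}{2b}\,e^{-b\delta}\,e^{-k_is^{d+1}/(d+1)}.$$
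For $0<s\le s_i$, concavity and $u_0\ge1/e$ give
$$\Psi(\mathsf L+s^d)\ge s^d\,\Psi'(\mathsf L+s^d)\ge s^d\Big(\ln\frac1{\mathsf L+s_i^d}-1\Big).$$
Also $\int_0^{s_i}k_is^de^{-k_is^{d+1}/(d+1)}ds=1-e^{-D}$. All integrands in (4) are nonnegative, so
$$C\ge\eta\sum_{i\in\mathcal A}\beta_i\Big(\ln\frac1{\mathsf L+s_i^d}-1\Big),\qquad \eta=e^{-b\delta}(1-e^{-D})\frac{1-e^{-2b(1-\delta)}}{2b}. \tag{14}$$

### D. An upper bound that allows feedback

To prove that capacity can be far below $C_\Sigma$, we need a function $\Phi$ that couples the receptors. The motivation is that when many slowly unbinding receptors are unbound, the concentration has been low, so the fast receptors are mostly idle. We therefore give no credit for the unbinding of a fast receptor in such a state.

Suppose $1/\kappa\le k_i\le1$ for all $i$. Let $0<\lambda_1\le\lambda_2\le\cdots$ be such that
$$r_f=\frac{f}{\kappa\lambda_f}$$
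is also nondecreasing. For all integers $i\ge1$, define
$$g_i(f)=\lambda_f\min\big(1,(r_f-i+1)^+\big),\qquad g_i(0)=0.$$
Each $g_i$ is nondecreasing in $f$. Moreover $g_i(f)=\lambda_f$ when $i\le r_f$, and $\sum_{i\ge1}g_i(f)=\lambda_fr_f=f/\kappa$. Take
$$\Phi(S)=\sum_{f=1}^{|S|}\lambda_f-\sum_{j\in S}g_j(|S|).$$
If $i\in S$ and $|S|=f$, then
$$\Phi(S)-\Phi(S\setminus i)=\lambda_f-g_i(f)-\sum_{j\in S\setminus i}\big(g_j(f)-g_j(f-1)\big).$$
The last sum lies in $[0,1/\kappa]$. Hence
$$\lambda_f-g_i(f)-1\ \le\ \Phi(S)-\Phi(S\setminus i)\ \le\ \lambda_f\mathbf 1\{i>r_f\}. \tag{15}$$

Now let $|S|=F\ge1$ and $a=\sum_{i\in S}k_i$. We have $\sum_{i\in S}k_ig_i(F)\le F/\kappa\le a\le F$. By the left inequality in (15), the first sum in (7) is at most
$$a\big(\phi(u)-u(\lambda_F-2)\big)\le Fe^{1-\lambda_F},$$
where we used $\phi(u)-\mu u\le e^{-1-\mu}$. The right inequality, applied to $S\cup i$, bounds the second sum. Altogether, with $F=|S|$,
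$$R_\Phi(S,u)\le Fe^{1-\lambda_F}+\lambda_{F+1}\sum_{i>r_{F+1}}\beta_i. \tag{16}$$
The first term is zero when $F=0$.

### E. Additivity can fail by a factor $\ln\ln n$, and by no more

The bounds of the last two subsections meet up to an additive constant in the ratio.

**Proposition 2.** *Let $N=\min(n,\rho)\ge3$. Every population of $n$ receptors satisfies*
$$C_\Sigma\le(\ln\ln N+14)\,C.$$
*There is a population of $n$ receptors, all with the same binding rate constant, for which*
$$C_{\rm FB}\le1\qquad\text{and}\qquad C_\Sigma\ge\ln\ln N-5.$$

*Proof. The general bound.* Put $h=5+\ln N$, so that $\ln h\le\ln\ln N+2$, and let $\mathcal E=\mathcal E(h)$. By (11) and (12),
$$C_\Sigma\le(\ln h+4)\,C+\sum_{i\in\mathcal E}\beta_i(\theta_i-h).$$
It suffices to bound the last sum by $8C$. Suppose $\mathcal E$ is nonempty. Then (2) forces $N=n$ and $\mathsf L<e^{-5}$. Choose the unit of time so that $\sum_{\mathcal E}\beta_i=1$.

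Apply (14) with $d=1$, $D=2$, $b=1$ and $\delta=1/4$, for which $\eta>1/4$. The set $\mathcal A=\{i\in\mathcal E:k_i\ge e^5\}$ satisfies (13), with $s_i=2/\sqrt{k_i}$. On $\mathcal A$ we have $\mathsf L\le1/k_i$, so $\mathsf L+s_i\le3/\sqrt{k_i}$. Since $1+\ln3<5/2$,
$$8C\ge\sum_{\mathcal A}\beta_i(\ln k_i-5)\ge\sum_{\mathcal E}\beta_i(\ln k_i-5).$$
By (2), $\ln k_i\ge\theta_i+\ln\beta_i$ on $\mathcal E$. The entropy bound $\sum_{\mathcal E}\beta_i\ln\beta_i\ge-\ln n$ now gives $8C\ge\sum_{\mathcal E}\beta_i(\theta_i-h)$.

*The example.* Put
$$w(x)=\sqrt{2+\ln x},\qquad T(x)=(2+w(x))^{-2},$$
and take
$$k_i=1,\qquad\beta_i=T(i)-T(i+1). \tag{17}$$
Use (16) with $\kappa=1$, $y_f=\sqrt{1+\ln f}$ and $\lambda_f=y_f^2+2y_f$. The sequence $r_f$ increases, because $e^{y^2-1}/(y^2+2y)$ increases for $y\ge1$.

We have $\ln\lambda_f<2\ln(1+y_f)\le2y_f$. So $i>r_f$ implies $\ln i>y_f^2-1-2y_f$, that is, $w(i)>y_f-1$. Telescoping gives
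$$\sum_{i>r_f}\beta_i\le(1+y_f)^{-2}.$$
For $F\ge1$ we have $e^{y_F}\ge y_F+\frac32\ge1+y_{F+1}$, and so
$$Fe^{1-\lambda_F}=e^{-2y_F}\le(1+y_{F+1})^{-2}.$$
Thus (16) is at most $(1+\lambda_{F+1})/(1+y_{F+1})^2=1$. By (8), $C_{\rm FB}\le1$.

To estimate $C_\Sigma$, let $J=\lfloor N\rfloor$. For $i\le J$ the mean $u=1/i$ is admissible, and $\phi(\mathsf L)\le\phi(1/J)$. Therefore
$$C_i\ge\beta_i\,\frac{\ln i-i(\ln J)/J}{1+i\beta_i}\ge\beta_i\ln i-i\beta_i^2\ln i-i\beta_i\frac{\ln J}{J}. \tag{18}$$

The function $-T'=1/(xw(2+w)^3)$ decreases, and $(2+w)^3\ge27w$. Hence $i\beta_i\le1/(27(2+\ln i))$. Summed over $i\le J$, the two subtracted terms in (18) are at most
$$\frac1{27}\sum_{i\le J}\beta_i+\frac1{27J}\sum_{i\le J}\Big(1+\ln\frac Ji\Big)\le\frac1{27}+\frac2{27}.$$
Summation by parts gives
$$\sum_{i\le J}\beta_i\ln i=\sum_{i=2}^JT(i)\ln\frac i{i-1}-T(J+1)\ln J\ \ge\ \int_2^{J+1}\frac{T(x)}x\,dx-1.$$
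An antiderivative of $T(x)/x$ is $2\ln(2+w)+4/(2+w)$. It is below $3.7$ at $x=2$ and above $\ln\ln N$ at $x=J+1$. So $C_\Sigma\ge\ln\ln N-4.7-\frac19$. ∎

The sequence (17) does not depend on $n$. When $\mathsf L=0$, one can therefore keep adding independent receptors whose individual capacities sum to infinity, while their joint feedback capacity never exceeds $1$.

### F. IID inputs can lose a factor $n$

A sweep separates receptors according to their binding rate constants. The spread of these constants also limits the gain of every other scheme over IID inputs.

**Proposition 3.** *Let $1\le\kappa<\infty$ and $M=\min(\rho,\kappa)$. Consider populations of $n$ receptors with $\max_ik_i\le\kappa\min_ik_i$.*

*(a) Every such population satisfies*
$$C_{\rm FB}\le\min\{n,\ G_n(3+4\ln M)+63\}\ C_{\rm IID}.$$

*(b) As $M\to\infty$, the suprema of $C/C_{\rm IID}$ and of $C_{\rm FB}/C_{\rm IID}$ are both $(1+o(1))\,G_n(\ln M)$, uniformly in $n$.*

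*In particular, if $\mathsf L=0$ and the rate constants are unrestricted, then $\sup C/C_{\rm IID}=n$.*

*Proof of (a).* Proposition 1 and (6) give $C_{\rm FB}\le n\max_iC_i\le nC_{\rm IID}$.

Put $h=3+4\ln M$ and $\mathcal E=\mathcal E(h)$. By (11) and (12),
$$\sum_{i\notin\mathcal E}C_i\le(G_n(h)+4)\,C_{\rm IID}. \tag{19}$$
We may suppose $\mathcal E$ is nonempty. Then (2) forces $M=\kappa$ and $\mathsf L<e^{-3}$. Scale time so that $1/\kappa\le k_i\le1$, and put $\gamma=12.5\,C_{\rm IID}$.

Given $0<u\le1/e$, let $u'=\max(u,4\mathsf L)\le1/e$. Since $\phi(\mathsf L)\le\phi(u'/4)\le\frac14(1+\ln4)\phi(u')$, we have $\Psi(u')\ge0.4\,\phi(u)$. Also $K_i+u'\le5\max(K_i,u)$ on $\mathcal E$. Using $u'$ in (6) gives
$$\sum_{i\in\mathcal E}\min(\beta_i,k_iu)\le\frac{\gamma}{\ln(1/u)}. \tag{20}$$

Number the members of $\mathcal E$ as $1,2,\dots$ in order of decreasing $\beta_i$. Apply (16) to this subpopulation, with $\lambda_f=\max(1,\ln(f/\gamma))$. Both $\lambda_f$ and $r_f$ are nondecreasing, and the first term of (16) is at most $e\gamma$. We show that the second is at most $2\gamma$.

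If $\lambda_f\le h$, then $\lambda_f\sum_{\mathcal E}\beta_i\le C_{\rm IID}$, by (10) with $j$ the member of $\mathcal E$ of least $\theta_j$.

If $\lambda_f>h$, take $u=2\kappa^2e^{-\lambda_f}=2\kappa^2\gamma/f$, so that $\ln(1/u)\ge\lambda_f/2>1$. Every receptor with $\beta_i>u/\kappa$ contributes at least $u/\kappa$ to (20). There are therefore at most $2\gamma\kappa/(u\lambda_f)=r_f$ of them. For $i>r_f$ we thus have $\beta_i\le u/\kappa\le k_iu$, and (20) gives $\lambda_f\sum_{i>r_f}\beta_i\le2\gamma$.

For the whole population, use the function $\Phi(S\cap\mathcal E)+\sum_{i\in S\setminus\mathcal E}\theta_i$ in (8). Expression (7) splits over the two subpopulations. By (9) and (19),
$$C_{\rm FB}\le(G_n(h)+4)\,C_{\rm IID}+(e+2)\gamma\le(G_n(h)+63)\,C_{\rm IID}.$$

*Proof of (b).* The function $s\mapsto G_n(e^s)$ is increasing, concave and zero at $s=0$. Hence
$$\frac{\ln h}{\ln h'}\,G_n(h')\le G_n(h)\le G_n(h')\qquad(1<h\le h'). \tag{21}$$
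Let $\nu=\sqrt{\ln\ln M}$. Then $G_n(\ln M)\ge(1-e^{-\nu})\min(n,\nu)$, because $G_n$ increases with real $n>0$. The upper estimate follows from (a): use its first bound when $n\le\nu$, and its second bound with (21) when $n>\nu$.

For the lower estimate, fix $\varepsilon>0$ and a large $A\ge2$, and suppose $\ln M>A$. For $j\in[n]$ put
$$q=\Big(\frac{\ln M}A\Big)^{1/n},\qquad\ell_j=Aq^j,\qquad\beta_j=\frac1{\ell_j},\qquad k_j=\frac{e^{\ell_j}}{\ell_j}.$$
Then $A<\ell_j\le\ln M$, so $1\le k_j\le\kappa$ and $K_j=e^{-\ell_j}\ge\mathsf L$.

Choose $d,D,\delta$ with $(1-e^{-D})(1-\delta)\,d/(d+1)>1-\varepsilon$, and set $b=1/A$. As $A\to\infty$, uniformly in $j,n,M$ and $\rho$,
$$\mathsf L\to0,\qquad s_j\to0,\qquad\eta\to(1-e^{-D})(1-\delta),\qquad\beta_j\Big(\ln\frac1{\mathsf L+s_j^d}-1\Big)\to\frac d{d+1}.$$
For $A$ large enough, depending only on $\varepsilon$, (14) therefore gives $C\ge(1-\varepsilon)n$.

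Now consider an IID input with mean $u\in(\mathsf L,1)$, and put $x_j=\ln(1/u)/\ell_j$. The $j$th term of (6) is at most
$$x_j\min\big(1,e^{\ell_j(1-x_j)}\big)\le\min(x_j,x_j^{1-A}).$$
Extend the $x_j$ to a two-sided geometric progression, and let $x\in(1/q,1]$ be its largest term not exceeding $1$. The sum in (6) is at most
$$\frac{x}{1-1/q}+\frac{(qx)^{1-A}}{1-q^{1-A}}.$$
This is convex in $x$ and takes the same value at $x=1/q$ and $x=1$. With Bernoulli's inequality, we obtain
$$C_{\rm IID}\le\frac q{q-1}+\frac1{q^{A-1}-1}\le\frac A{A-1}\cdot\frac q{q-1}.$$
Thus $C/C_{\rm IID}\ge(1-\varepsilon)(1-1/A)\,G_n((\ln M)/A)$. Fix $A\ge1/\varepsilon$, let $M\to\infty$ and apply (21). Since $\varepsilon$ was arbitrary, (b) follows.

The final assertion holds because $G_n(\ln M)\to n$ for fixed $n$. ∎

## IV. Discussion

The two conclusions of [4] respond very differently to heterogeneity. Exact additivity ends as soon as two dissociation constants differ, but the loss is at most doubly logarithmic in $n$. For 80,000 receptors with arbitrary rate constants, Proposition 2 gives $C>C_\Sigma/17$. IID inputs, in contrast, can do barely better than the best single receptor. When binding rate constants are equal, as they approximately are for diffusion-limited binding, Proposition 3 confines the combined benefit of input memory and feedback to a constant factor.

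Our achievable rates use only the times of binding events, while our upper bounds reveal and feed back the state of every receptor. All three propositions therefore hold whether or not the receptors are distinguishable.

We have not optimized the additive constants, and the extremal populations need very wide ranges of rates. As in [4], the limit $\tau\to0$ is taken for each fixed population, with no restriction on how quickly the concentration changes. How the two ratios behave under such a restriction remains open.
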